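\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=1.5cm, right=1.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf \large The Exact Worst-Case Regret Constant of C-Adam on Every Compact Convex Set,\\ and a Separation from AMSGrad}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5cm}
\begin{center}
{\bf ABSTRACT}
\end{center}
Regret guarantees for adaptive optimizers are usually upper bounds in terms of a diameter, and such bounds cannot decide which of two optimizers is better. In this paper the worst-case regret of the optimizer C-Adam is shown to be $(C^*+o(1))\sqrt T$, where $C^*$ is given by an explicit formula. The result holds for every compact convex feasible set, every absolute norm on the gradients, every step size $\alpha/\sqrt t$, all $\beta_1,\beta_2\in[0,1)$ and every stabilizer $\epsilon\ge0$. The upper bound holds at every horizon and is data dependent, and for constant momentum its remainder is $O(\sqrt{\log T})$. In a natural class of monotone second-moment rules, which contains AMSGrad, no rule has a constant smaller than $C^*$. On convex bodies, AMSGrad attains $C^*$ for $\ell_p$-bounded gradients with $p\ge2$. For $\ell_1$-bounded gradients its constant can be larger by a factor of order $\min\{d,(1-\beta_1)/(1-\beta_2)\}^{1/4}$, even after both step sizes are tuned.

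\section{Introduction}\label{introduction}
Most machine learning models are trained by gradient methods that choose a separate learning rate for each coordinate. The usual theoretical test for such a method is its regret in online convex optimization, where gradient descent achieves $O(\sqrt T)$ after $T$ rounds \cite{zinkevich}.

AdaGrad \cite{duchi} divides by the root of the accumulated squared gradients, and Adam \cite{kingma} uses exponential averages of the gradients and of their squares. Reddi, Kale and Kumar \cite{reddi} showed that Adam can have linear regret, which is now known to happen for all decay parameters \cite{heilman}. Their remedy, AMSGrad, stores the running maximum of the second moment. Its first analyses \cite{reddi,tran} need a momentum parameter that tends to zero. Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite{alacaoglu} obtained $O(\sqrt T)$ regret for constant $\beta_1<\sqrt{\beta_2}$, with constants that diverge as $\beta_2\to1$ or $\beta_1^2\to\beta_2$. A recent $O(\sqrt T)$ bound for another variant \cite{anon} allows all $\beta_1,\beta_2$, with constants that depend on the stabilizer.

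Kumari, Kumar and Sushmitha \cite{cadam} proposed C-Adam, whose second moment moves only part of the way towards a new maximum. For $\beta_{1t}\le\beta_1<\sqrt{\beta_2}$ and a feasible set of diameter $\Omega_\infty$, their main result \cite[Theorem 3.5]{cadam} has the form
\begin{equation}\label{old}
R_T\le \frac{\Omega_\infty^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i}\sqrt{\tilde v_{T,i}}
+\frac{\Omega_\infty^2}{\alpha(1-\beta_1)^2}\sum_{t,i}\beta_{1t}\sqrt{t\,\tilde v_{t,i}}
+K\alpha\sqrt{1+\log T}\sum_i\|g_{1:T,i}\|_2 .
\end{equation}
Here $K$ involves $(1-\lambda)^{-1/2}$, where the interpolation weight $\lambda$ can be arbitrarily close to $1$. The proof also assumes that the same branch of the update is taken in every round \cite[Remark 3.6]{cadam}. For dense gradients the right side of \eqref{old} has order at least $\sqrt{T\log T}$, and for constant positive momentum it has order $T^{3/2}$.

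Much sharper results exist for non-adaptive methods. Streeter and McMahan \cite{streeter} showed, with one constant and one oscillating gradient sequence, that both terms in the bound for gradient descent are needed. Exact worst cases have since been studied by performance estimation \cite{weibel} and determined for constant steps \cite{ogd}. Cheng, Levy and Duchi \cite{cheng} identified geometries in which a fixed diagonal scaling has the minimax rate. We know of no earlier result that gives the regret constant of an Adam-type method on a prescribed feasible set.

That constant is determined here for C-Adam. For example, let $\Omega$ have interior points, let $\|g_t\|_\infty\le M$ and $\epsilon=0$, and let the momentum be constant. Then the worst-case regret divided by $\sqrt T$ converges to
\begin{equation}\label{intro formula}
M\max_{x,u\in\Omega}\ \sum_{i=1}^d\max\left\{\frac{r_i(u)^2}{2\alpha},\ \frac{(x_i-u_i)^2}{2\alpha}+\alpha\,\frac{1+\beta_1}{1-\beta_1}\right\},
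\qquad r_i(u)=\max_{y\in\Omega}|y_i-u_i| .
\end{equation}
There is no condition relating $\beta_1$ to $\beta_2$, and the branches may alternate freely. The general theorem covers all monotone momentum schedules and all schedules for which \eqref{old} is sublinear. Its lower bound applies to AMSGrad as well. This proves, for the leading worst-case term, the assertion of \cite{cadam} that C-Adam is at least as good as AMSGrad, and we show that it can be strictly better. Section \ref{prelim} fixes the notation, and Section \ref{math} proves the main result, Theorem \ref{main}. Section \ref{examples} evaluates the constant and makes the comparison with AMSGrad. Section \ref{conclusion} discusses the limitations.

\section{Preliminaries}\label{prelim}
Products, powers, absolute values, maxima and inequalities of vectors are entrywise. We write $a_+=\max(a,0)$, use the convention $0/0=0$, and denote the standard basis by $e_1,\dots,e_d$. For $\sigma\ge0$ let $\|z\|_\sigma^2=\sum_i\sigma_iz_i^2$.

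The feasible set $\Omega\subset\R^d$ is nonempty, compact and convex, and it may have empty interior. Its width in coordinate $i$ is $D_i$, and $r(u)$ is the vector with the entries $r_i(u)$ of \eqref{intro formula}. Gradients lie in $G=\{g:\|g\|\le M\}$, where $M>0$ and the norm is \emph{absolute}, that is, $|g|\le|g'|$ implies $\|g\|\le\|g'\|$. All weighted $\ell_p$ norms are absolute. The largest value of $|g_i|$ on $G$ is $M_i=M/\|e_i\|$. Put
\[
\mathbf M=(M_1,\dots,M_d),\qquad W=\max\{\ip{g}{x-y}:g\in G,\ x,y\in\Omega\}.
\]

In round $t$ the method plays $x_t\in\Omega$ and receives a gradient or subgradient $g_t\in G$ of a convex loss $f_t$ at $x_t$. The regret is $R_T=\sup_{u\in\Omega}\sum_{t\le T}(f_t(x_t)-f_t(u))$. The \emph{worst-case regret} $\WR_T$ is the supremum of $R_T$ over all such losses, with $\Omega$, $G$, $x_1$ and the hyperparameters fixed.

Let $L$ be the linear span of $\Omega-\Omega$. For $\sigma\ge0$ define
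\[
Q_\sigma(g)=\sup_{z\in L}\big\{2\ip{g}{z}-\|z\|_\sigma^2\big\}.
\]
This is nonincreasing in $\sigma$. As a supremum of continuous functions, it is lower semicontinuous in $(\sigma,g)$. Its square root equals $\sup\{\ip gz:z\in L,\ \|z\|_\sigma\le1\}$ and so satisfies the triangle inequality. Moreover,
\begin{equation}\label{Q}
Q_\sigma(g)\le\sum_i g_i^2/\sigma_i,\qquad\text{with equality if $\Omega$ has interior points.}
\end{equation}
If all entries of $\sigma$ are positive, the maximizer $P_\sigma g$ is the unique $z\in L$ with $g-\sigma z\perp L$. In particular, $P_\sigma$ is linear and $P_\sigma(\sigma z)=z$ for $z\in L$.

\section{Revisiting the Convergence of C-Adam: The Exact Constant}\label{math}
Algorithm \ref{algo} gives C-Adam \cite{cadam} and AMSGrad \cite{reddi} in a common form. The stored second moment $w_t$ is usually written $\tilde v_t$ for C-Adam and $\hat v_t$ for AMSGrad.

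\begin{algorithm}[H]
\caption{C-Adam and AMSGrad}\label{algo}
\begin{algorithmic}[1]
\Require $x_1\in\Omega$, $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, $0\le\beta_{1t}\le\beta_1<1$, $0\le\beta_2<1$, $\epsilon\ge0$
\State $m_0=v_0=w_0=0$
\For{$t=1$ to $T$}
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\State C-Adam: $v_t=\beta_2w_{t-1}+(1-\beta_2)g_t^2$, \ $\lambda=w_{t-1}/\max(w_{t-1},v_t)$,
\Statex \hspace{2.6cm} $w_t=\lambda w_{t-1}+(1-\lambda)\max(w_{t-1},v_t)$
\State AMSGrad: $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, \ $w_t=\max(w_{t-1},v_t)$
\State $\sigma_t=\sqrt{w_t+\epsilon}$
\State $x_{t+1}\in\arg\min_{x\in\Omega}\big\{\ip{m_t}{x}+\frac1{2\alpha_t}\|x-x_t\|_{\sigma_t}^2\big\}$
\EndFor
\end{algorithmic}
\end{algorithm}

When $\sigma_t>0$, the point $x_{t+1}$ is the projection of $x_t-\alpha_tm_t/\sigma_t$ onto $\Omega$ in the norm $\|\cdot\|_{\sigma_t}$. Otherwise, ties are broken by any fixed rule. The analysis in \cite{cadam} concerns $\epsilon=0$. For $\epsilon>0$ we use the same metric in the step and in the projection, whereas the pseudocode there omits $\epsilon$ from the projection.

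Throughout, we use the abbreviations
\begin{gather*}
\theta=1-\beta_2,\qquad b=\frac{\beta_1}{1-\beta_1},\qquad b_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad \kappa(\beta)=\frac{1+\beta}{1-\beta},\qquad \kappa_t=\kappa(\beta_{1t})=1+2b_t,\\
h_t=\frac{\sqrt t\,\sigma_t}{\alpha},\qquad \omega_t=\sqrt t-\sqrt{t-1},\qquad B_T=2b+\sum_{t<T}|b_{t+1}-b_t|.
\end{gather*}
A momentum schedule is called \emph{regular with limit $\beta$} if
\[
B_T=o(\sqrt T)\qquad\text{and}\qquad\sum_{t\le T}|\beta_{1t}-\beta|/\sqrt t=o(\sqrt T).
\]
Monotone schedules, including constant ones, are regular and have $B_T\le3b$. If the middle term of \eqref{old} is $o(T)$ and some gradient is nonzero, then $\sum_{t\le T}\beta_{1t}\sqrt t=o(T)$. Summing over dyadic blocks gives $\sum_{t\le T}\beta_{1t}=o(\sqrt T)$, so such a schedule is regular with limit $0$.

The regret is governed by the following quantity. For a vector $w\ge0$ let
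\begin{equation}\label{C}
C(w,\beta)=\sup\left\{\frac{\|x-u\|_\sigma^2+\|r(u)\|^2_{\sqrt{w+\epsilon}-\sigma}}{2\alpha}+\alpha\,\kappa(\beta)\,Q_\sigma(g)\right\},
\qquad C^*=C(\mathbf M^2,\beta).
\end{equation}
The supremum is over $x,u\in\Omega$, $g\in G$ and vectors $\sigma$ with $\sqrt{g^2+\epsilon}\le\sigma\le\sqrt{w+\epsilon}$. Since $|x-u|\le r(u)$, the expression is nonincreasing in $\sigma$, so one may take $\sigma=\sqrt{g^2+\epsilon}$. The function $C$ is nondecreasing in $w$ and in $\beta$. By \eqref{Q}, every choice in \eqref{C} has $Q_\sigma(g)\le\|g\|_1\le\|\mathbf M\|_1$.

The formula describes a strategy for the adversary. For almost the whole run, the gradients alternate slowly between $g$ and $-g$, the iterate stays near $x$, and the scale stays at $\sigma$. Just before the end, each entry of the scale is raised to its maximum while that coordinate of the iterate is as far from $u_i$ as possible. We show that no strategy does asymptotically better against C-Adam.

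A rule that computes $w_t$ from $g_1,\dots,g_t$, with $w_0=0$, is called \emph{admissible} if it has two properties.
\begin{enumerate}[({A}1)]
\item $w_{t-1}\le w_t\le\max(w_{t-1},g_t^2)$ for all $t$.
\item For each $\eta\in(0,1)$ there is an $n$ such that, after any history, $n$ consecutive gradients equal to $g$ leave $\sqrt w\ge(1-\eta)|g|$.
\end{enumerate}
Any such rule can be used in Algorithm \ref{algo}. By (A1), $w_t\le\mathbf M^2$ and $h_t$ is nondecreasing, with $h_0=0$.

\begin{lem}\label{second moment}
The rules of C-Adam and AMSGrad are admissible. For C-Adam, $w_t\ge\frac34v_t\ge\frac34\theta g_t^2$ and
\begin{equation}\label{growth}
\theta^2(g_t^2-w_{t-1})_+^2=v_t(w_t-w_{t-1})\le\tfrac43\,w_t(w_t-w_{t-1}).
\end{equation}
\end{lem}
\begin{proof}
Fix a coordinate. For C-Adam we have $v_t-w_{t-1}=\theta(g_t^2-w_{t-1})$.

\textit{Case 1:} $v_t\le w_{t-1}$. Then $w_t=w_{t-1}\ge v_t$, and all terms in \eqref{growth} vanish.

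\textit{Case 2:} $v_t>w_{t-1}$. Then $v_t\le g_t^2$ and $w_{t-1}=\lambda v_t$. Hence
\[
w_t=(1-\lambda+\lambda^2)v_t\in[\tfrac34v_t,v_t],\qquad w_t-w_{t-1}=(1-\lambda)^2v_t=(v_t-w_{t-1})^2/v_t .
\]
This proves (A1) and the stated inequalities. As long as $g_t=g$ and $w_{t-1}<(1-\eta)g^2$, each round adds at least $\theta^2\eta^2g^2$ to $w$, which gives (A2).

For AMSGrad, (A1) follows from $v_t\le\max(v_{t-1},g_t^2)$. After $n$ gradients equal to $g$ we have $v\ge(1-\beta_2^n)g^2$, which gives (A2).
\end{proof}

For both methods, $w_{t,i}=0$ forces $g_{1,i}=\dots=g_{t,i}=0$ and hence $m_{t,i}=0$. Thus $Q_{\sigma_t}(m_t)$ is finite even when $\epsilon=0$.

Call step $t$ \emph{free} if $\sigma_t>0$ and $x_t-\alpha_tP_{\sigma_t}m_t\in\Omega$. This point minimizes the objective of the update over the affine hull of $\Omega$, so in a free step it equals $x_{t+1}$. The next lemma combines the standard mirror descent inequality with the momentum decomposition of \cite[Lemma 1]{alacaoglu}. The coefficient $\frac12+b$ also appears in \cite[Theorem 5.1]{anon}. We will need the case of equality.

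\begin{lem}\label{identity}
For every admissible rule, every $u\in\Omega$ and $1\le t_0\le T$,
\begin{align*}
\sum_{t=t_0}^T\ip{g_t}{x_t-u}\le{}&\frac12\sum_{t=t_0}^T\|x_t-u\|^2_{h_t-h_{t-1}}+\frac12\sum_{t=t_0}^T\kappa_t\alpha_tQ_{\sigma_t}(m_t)\\
&+\frac12\|x_{t_0}-u\|^2_{h_{t_0-1}}-\frac12\|x_{T+1}-u\|^2_{h_T}+E,
\end{align*}
where $|E|\le WB_T$. Equality holds if the steps $t_0,\dots,T$ are free.
\end{lem}
\begin{proof}
Let $z_t=(x_t-x_{t+1})/\alpha_t\in L$ and $A_t=\ip{m_t}{x_{t+1}-u}$. The momentum recursion is equivalent to
\begin{equation}\label{invert}
g_t=m_t+b_t(m_t-m_{t-1}).
\end{equation}
Therefore
\begin{equation}\label{split}
\ip{g_t}{x_t-u}=\ip{m_t}{x_t-u}+b_t\alpha_t\ip{m_t}{z_t}+b_t(A_t-A_{t-1}).
\end{equation}
The optimality condition for $x_{t+1}$ is $\ip{m_t-\sigma_tz_t}{y-x_{t+1}}\ge0$ for all $y\in\Omega$. Taking $y=x_t$ gives
\[
\ip{m_t}{z_t}\le2\ip{m_t}{z_t}-\|z_t\|^2_{\sigma_t}\le Q_{\sigma_t}(m_t).
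\]
Taking $y=u$ and expanding the squares gives
\[
\ip{m_t}{x_t-u}\le\tfrac12\|x_t-u\|_{h_t}^2-\tfrac12\|x_{t+1}-u\|_{h_t}^2+\tfrac{\alpha_t}2\big(2\ip{m_t}{z_t}-\|z_t\|_{\sigma_t}^2\big).
\]
In a free step $z_t=P_{\sigma_t}m_t$ and $m_t-\sigma_tz_t\perp L$, so all of these inequalities are equalities. Insert them in \eqref{split} and sum over $t$. The remaining term is
\[
E=\sum_{t=t_0}^Tb_t(A_t-A_{t-1})=b_TA_T-b_{t_0}A_{t_0-1}+\sum_{t=t_0}^{T-1}(b_t-b_{t+1})A_t .
\]
Since $G$ is convex, $m_t\in G$ and $|A_t|\le W$. Hence $|E|\le WB_T$.
\end{proof}

Bounding the two sums in Lemma \ref{identity} separately would lose the constant on a general set. We bound them together, round by round.

\begin{lem}\label{reduction}
For C-Adam or AMSGrad, and any vectors $\xi_t\in G$ with $\xi_t^2\le w_t$,
\[
R_T\le\sum_{t=1}^T\omega_t\,C(w_T,\beta_{1t})+\frac12\sum_{t=1}^T\kappa_t\alpha_t\big(Q_{\sigma_t}(m_t)-Q_{\sigma_t}(\xi_t)\big)+WB_T .
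\]
\end{lem}
\begin{proof}
Write $\alpha(h_t-h_{t-1})=\omega_t\sigma_t+\sqrt{t-1}\,(\sigma_t-\sigma_{t-1})$. Both parts are nonnegative, and the second parts sum to
\[
\sqrt T\sigma_T-\sum_t\omega_t\sigma_t=\sum_t\omega_t(\sigma_T-\sigma_t).
\]
Use $|x_t-u|\le r(u)$ on the second parts only. Together with $\alpha_t/2\le\alpha\omega_t$, this gives
\[
\frac12\sum_t\Big(\|x_t-u\|^2_{h_t-h_{t-1}}+\kappa_t\alpha_tQ_{\sigma_t}(\xi_t)\Big)
\le\sum_t\omega_t\left[\frac{\|x_t-u\|^2_{\sigma_t}+\|r(u)\|^2_{\sigma_T-\sigma_t}}{2\alpha}+\alpha\kappa_tQ_{\sigma_t}(\xi_t)\right].
\]
The choice $(x_t,u,\xi_t,\sigma_t)$ is allowed in \eqref{C} with $w=w_T$, so the bracket is at most $C(w_T,\beta_{1t})$. Now apply Lemma \ref{identity} with $t_0=1$ and the convexity inequality $f_t(x_t)-f_t(u)\le\ip{g_t}{x_t-u}$.
\end{proof}

The next lemma is where C-Adam differs from AMSGrad. By \eqref{growth}, every gradient above the stored level raises that level. The total excess over the stored level is therefore small.

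\begin{lem}\label{overshoot}
For C-Adam, let $\xi_t$ be $m_t$ clipped entrywise to $[-\sqrt{w_t},\sqrt{w_t}]$, and let $S=\sum_i\sqrt{w_{T,i}}$. Then $\xi_t\in G$ and
\[
\sum_{t=1}^T\frac{\big(Q_{\sigma_t}(m_t)-Q_{\sigma_t}(\xi_t)\big)_+}{\sqrt t}\le\frac{4S\sqrt{1+\log T}}{\theta\sqrt{1-\beta_1}} .
\]
\end{lem}
\begin{proof}
We have $\xi_t\in G$ because $m_t\in G$ and the norm is absolute. Fix a coordinate, and put
\[
s_t=\sqrt{w_t},\qquad \psi(a,s)=(a^2-s^2)_+^2/s^3,\qquad c_t=\psi(m_t,s_t).
\]
By \eqref{growth} and $s_t^2-s_{t-1}^2\le2s_t(s_t-s_{t-1})$,
\[
\psi(g_t,s_t)\le\frac{8}{3\theta^2}(s_t-s_{t-1}).
\]
The function $\psi$ is convex in $a$ and nonincreasing in $s$. Hence $c_t\le\beta_1c_{t-1}+\psi(g_t,s_t)$, with $c_0=0$. This also holds when $s_{t-1}=0$, because then $m_{t-1}=0$. Summing over rounds and coordinates, the numbers $Y_t=\sum_ic_{t,i}$ satisfy
\begin{equation}\label{Y}
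\sum_{t=1}^TY_t\le\frac{8S}{3\theta^2(1-\beta_1)} .
\end{equation}

Let $\Delta_t=m_t-\xi_t$. In each coordinate, $(m_t^2-s_t^2)_+=2s_t|\Delta_t|+\Delta_t^2$. Keeping only the first term gives $\Delta_t^2/s_t\le c_t/4$, and keeping only the second gives $\Delta_t^2/s_t\le\sqrt{s_tc_t}$. Since $\sigma_t\ge s_t$, inequality \eqref{Q} and the Cauchy--Schwarz inequality yield
\[
Q_{\sigma_t}(\Delta_t)\le\min\big\{Y_t/4,\ \sqrt{SY_t}\big\},\qquad Q_{\sigma_t}(\xi_t)\le S .
\]
By the triangle inequality for $\sqrt{Q_{\sigma_t}}$,
\[
Q_{\sigma_t}(m_t)-Q_{\sigma_t}(\xi_t)\le2\sqrt{Q_{\sigma_t}(\xi_t)Q_{\sigma_t}(\Delta_t)}+Q_{\sigma_t}(\Delta_t)\le2\sqrt{SY_t}.
\]
Finally, $\sum_t\sqrt{Y_t/t}\le\sqrt{1+\log T}\,(\sum_tY_t)^{1/2}$. The claim follows from \eqref{Y} and $2\sqrt{8/3}<4$.
\end{proof}

We now carry out the adversary's strategy.

\begin{lem}\label{lower}
For every admissible rule and every regular schedule with limit $\beta$,
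\[
\liminf_{T\to\infty}\WR_T/\sqrt T\ge C^* .
\]
Linear losses suffice.
\end{lem}
\begin{proof}
We use $f_t=\ip{g_t}{\cdot}$. Fix $\eta\in(0,1)$, a point $u\in\Omega$, points $x,y^1,\dots,y^d$ in the relative interior of $\Omega$, and $g\in G$ with no zero entry. Implied constants may depend on everything except $T$.

The method is said to be \emph{at rest} when its momentum is zero. By \eqref{invert}, we may prescribe the momenta $m_t$, provided that the resulting gradients lie in $G$. By (A1), an entry of $w$ does not change in a round in which the corresponding entry of $g_t^2$ does not exceed it. Two operations are used, and each starts and ends at rest.

\smallskip
\textit{Charging with $a\in G$.} Supply the gradient $a$ for $n$ rounds, with $n$ as in (A2). Then supply $0$ for $n'\ge1$ rounds, where $b\beta_1^{n'}\le1$. Finally supply $-b_tm_{t-1}$ once, which makes $m_t=0$. All these gradients are multiples of $a$ by numbers in $[-1,1]$. So in $O(1)$ rounds $w$ is replaced by some $w'\ge w$ with
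\[
(1-\eta)^2a^2\le w'\le\max(w,a^2).
\]

\textit{Moving from $y$ to $y'$ in $\Omega$.} This is used only when $w\ge(1-\eta)^2g^2$. Prescribe $m_t=\mu_t\sqrt{w+\epsilon}\,(y-y')$, where $0\le\mu_t\le\mu$, $\sum_t\alpha_t\mu_t=1$ and the last $\mu_t$ is zero. By \eqref{invert},
\[
|g_{t,i}|\le(1+b)\mu D_i\sqrt{M_i^2+\epsilon}.
\]
For a small enough constant $\mu>0$ this gives $|g_t|\le(1-\eta)|g|$, so $g_t\in G$ and $w$ does not change. Since $P_{\sigma_t}m_t=\mu_t(y-y')$, the iterates run along the segment from $y$ to $y'$, and every step is free. As $\alpha_t\ge\alpha/\sqrt{2T}$ for $t\le2T$, a move that begins by round $T$ can be completed in $O(\sqrt T)$ rounds.

\smallskip
For large $T$ the gradient sequence has four stages.

\textit{Stage 1.} Charge with $g$. The resulting scale $\sigma$ is independent of $T$ and satisfies
\begin{equation}\label{sigma}
0<\sqrt{(1-\eta)^2g^2+\epsilon}\le\sigma\le\sqrt{g^2+\epsilon}.
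\end{equation}
Move to $x$, and supply zero gradients up to round $t_1=\lceil T^{2/3}\rceil$.

\textit{Stage 2.} Fix a periodic sequence $(\phi_j)$ of mean zero such that $\phi_0=0$, $|\phi_j|\le1$, $b|\phi_j-\phi_{j-1}|\le\eta$, and $\phi_j^2$ has mean at least $1-\eta$. A trapezoidal wave with gentle slopes and long plateaus at $\pm1$ has these properties. Prescribe
\[
m_t=(1-\eta)^2\phi_{t-t_1}\,g\qquad(t_1<t\le t_2),
\]
where $t_2$ is the last end of a period not exceeding $T-T^{2/3}$. Then $|g_t|\le(1-\eta)^2(1+\eta)|g|\le(1-\eta)|g|$, so $g_t\in G$ and $\sigma_t=\sigma$. The partial sums of $\phi$ are bounded and $\alpha_t$ decreases. By summation by parts, all partial sums of $\alpha_tP_\sigma m_t$ in this stage are $O(\alpha_{t_1})=o(1)$. They lie in $L$, and $x$ is in the relative interior. By induction all steps are free, and $x_t=x+o(1)$ uniformly. The stage ends at rest.

\textit{Stage 3.} For $i=1,\dots,d$ in turn, move to $y^i$ and charge with $M_ie_i$. Each charge takes $O(1)$ steps, and each step has length $O(T^{-1/2})$ because $\sigma_t\ge\sigma>0$. So these steps are free and the iterates equal $y^i+o(1)$. The $i$th charge changes only the $i$th entry of the scale. It raises that entry from $\sigma_i$ to at least $\sigma_i'=\sqrt{(1-\eta)^2M_i^2+\epsilon}$.

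\textit{Stage 4.} Move to $u$. Stage 3 and this move take $O(\sqrt T)$ rounds, so they end before round $T$. Supply zero gradients in the remaining rounds.

\smallskip
The first charge contributes $O(1)$ to the regret against $u$. All later steps are free, $x_{T+1}=u$, and $B_T=o(\sqrt T)$. The equality in Lemma \ref{identity} therefore gives
\begin{equation}\label{two sums}
R_T\ge\frac12\sum_{t>t_1}\|x_t-u\|^2_{h_t-h_{t-1}}+\frac12\sum_{t>t_1}\kappa_t\alpha_tQ_{\sigma_t}(m_t)-o(\sqrt T),
\end{equation}
where all summands are nonnegative.

In Stage 2 the vector $h_t$ increases by $(\sqrt T-o(\sqrt T))\sigma/\alpha$. During the $i$th charge of Stage 3, its $i$th entry increases by at least $\sqrt T(\sigma_i'-\sigma_i)/\alpha-o(\sqrt T)$. Periodicity of $\phi$ and regularity of the schedule give
\[
\frac12\sum_{t_1<t\le t_2}\kappa_t\alpha_t\phi_{t-t_1}^2\ge(1-\eta)\alpha\kappa(\beta)\sqrt T-o(\sqrt T).
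\]
Consequently
\[
\liminf_{T\to\infty}\frac{\WR_T}{\sqrt T}\ge\frac1{2\alpha}\Big(\|x-u\|_\sigma^2+\sum_i(\sigma_i'-\sigma_i)(y^i_i-u_i)^2\Big)+(1-\eta)^5\alpha\kappa(\beta)Q_\sigma(g).
\]
Let $\eta\to0$, so that $\sigma\to\sqrt{g^2+\epsilon}$ by \eqref{sigma}. Let each $y^i$ tend to a point attaining $r_i(u)$. We obtain the expression in \eqref{C} with $w=\mathbf M^2$ and $\sigma=\sqrt{g^2+\epsilon}$. This expression is lower semicontinuous in $(x,g)$, and the pairs allowed above are dense in $\Omega\times G$. Its supremum over these pairs and over $u$ is therefore $C^*$.
\end{proof}

\begin{thm}\label{main}
Let $\Omega$ be any nonempty compact convex set and $G$ the ball of any absolute norm. Let $\alpha>0$, $\epsilon\ge0$ and $\beta_1,\beta_2\in[0,1)$.
\begin{enumerate}[(i)]
\item For every schedule $0\le\beta_{1t}\le\beta_1$, every $T$ and all convex losses with $g_t\in G$, C-Adam satisfies
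\begin{equation}\label{upper}
R_T\le\sum_{t=1}^T\omega_t\,C(\tilde v_T,\beta_{1t})+\frac{4\alpha\sqrt{1+\log T}}{(1-\beta_1)^{3/2}(1-\beta_2)}\sum_{i=1}^d\sqrt{\tilde v_{T,i}}+WB_T ,
\end{equation}
where $\tilde v_T=w_T$. The first sum is at most $\sqrt T\,C(\tilde v_T,\beta_1)$.
\item For every regular schedule with limit $\beta$, the worst-case regret of C-Adam satisfies
\[
\lim_{T\to\infty}\frac{\WR_T}{\sqrt T}=C^*=C(\mathbf M^2,\beta).
\]
In particular, the limit depends neither on $\beta_2$ nor on $x_1$.
\item With the same $\Omega$, $G$, $\alpha$, $\epsilon$ and regular schedule, every admissible rule has $\liminf_T\WR_T/\sqrt T\ge C^*$. This includes AMSGrad with any $\beta_2$.
\end{enumerate}
\end{thm}
\begin{proof}
Insert Lemma \ref{overshoot} in Lemma \ref{reduction} and use $\kappa_t\le2/(1-\beta_1)$. This gives \eqref{upper}. The rest of (i) follows from the monotonicity of $C$ and $\sum_t\omega_t=\sqrt T$. Part (iii) follows from Lemmas \ref{lower} and \ref{second moment}.

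For (ii), we have $\tilde v_T\le\mathbf M^2$, and $Q_\sigma(g)\le\|\mathbf M\|_1$ in \eqref{C}. Hence
\[
C(\tilde v_T,\beta_{1t})\le C^*+\alpha\|\mathbf M\|_1\,|\kappa_t-\kappa(\beta)| .
\]
Since $\omega_t\le1/\sqrt t$ and the schedule is regular, \eqref{upper} gives $\WR_T\le C^*\sqrt T+o(\sqrt T)$. Part (iii) supplies the matching lower bound.
\end{proof}

\begin{rem}
The lemmas also give a bound with the same dependence on the data as \eqref{old}, but without the logarithm. Let the momentum be constant. Fix a coordinate, start from its first nonzero gradient, and put $\rho_t=1/(\sqrt t\sigma_t)$. Since $\rho_t$ is nonincreasing and $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$,
\begin{equation}\label{jensen}
\sum_{t\le T}\rho_tm_t^2\le\sum_{t\le T}\rho_tg_t^2 .
\end{equation}
This holds for AMSGrad too. For C-Adam, Lemma \ref{second moment} gives $tw_t\ge\sum_{j\le t}w_j\ge\frac34\theta\sum_{j\le t}g_j^2$. The usual AdaGrad summation then bounds the right side of \eqref{jensen} by $4(3\theta)^{-1/2}(\sum_{t\le T}g_t^2)^{1/2}$. By Lemma \ref{identity},
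\[
R_T\le\frac{\sqrt T}{2\alpha}\sum_iD_i^2\sqrt{\tilde v_{T,i}+\epsilon}+\frac{2\alpha\,\kappa(\beta_1)}{\sqrt{3(1-\beta_2)}}\sum_i\|g_{1:T,i}\|_2+2bW .
\]
\end{rem}

\begin{rem}
C-Adam is not the only rule that attains $C^*$. The upper bound uses only (A1) and the inequality between the outer terms of \eqref{growth}. These also hold for $w_t=\max(w_{t-1},\beta_2w_{t-1}+\theta g_t^2)$, the rule printed under the name AMSGrad in \cite[Algorithm 2]{cadam}. So the advantage over the original AMSGrad, proved below, comes from feeding the stored value back into the average. It does not depend on the particular choice of $\lambda$.
\end{rem}

\section{Evaluation of the Constant and Comparison with AMSGrad}\label{examples}
In this section the momentum is constant and $\kappa=\kappa(\beta_1)$. If $\Omega$ has interior points and $\epsilon=0$, then \eqref{Q} and \eqref{C} give
\begin{equation}\label{explicit}
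C^*=\max_{x,u\in\Omega,\ g\in G}\ \sum_{i=1}^d\left[\frac{|g_i|(x_i-u_i)^2+(M_i-|g_i|)\,r_i(u)^2}{2\alpha}+\alpha\kappa|g_i|\right].
\end{equation}
For the $\ell_\infty$ norm each $|g_i|$ may be taken in $\{0,M\}$, which proves \eqref{intro formula}.

\subsection{Boxes}
Let $\epsilon=0$. On a box, opposite corners $x$ and $u$ are optimal in \eqref{explicit}, and the constant is
\begin{equation}\label{box}
C_{\rm box}=\frac1{2\alpha}\sum_iM_iD_i^2+\alpha\kappa\max_{g\in G}\|g\|_1 .
\end{equation}
For a cube of side $D$ and the $\ell_\infty$ norm, the best choice is $\alpha=D/\sqrt{2\kappa}$. It gives $\WR_T\sim dMD\sqrt{2\kappa T}$.

Now let $\Omega$ be any convex body, so that \eqref{box} is the constant of its bounding box. Taking $g=0$ in \eqref{explicit} and using $r_i(u)\ge D_i/2$ shows that $C^*$ is at least a quarter of the first term of \eqref{box}. It is also at least the second term. Therefore
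\[
C_{\rm box}/5\le C^*\le C_{\rm box}.
\]
Thus no admissible rule gains more than a factor $5$ over $C_{\rm box}$ when a box is replaced by a smaller body with the same widths.

\subsection{The Euclidean Ball}
Let $\Omega$ be the Euclidean unit ball and $\epsilon=0$, so that $r_i(u)=1+|u_i|$. For the $\ell_\infty$ norm,
\[
C^*=M\max_{1\le k\le d}\left\{\frac{(1+\sqrt{d-k+1})^2}{2\alpha}+\alpha\kappa k\right\}.
\]
To see this, suppose that the second entry of the inner maximum in \eqref{intro formula} is chosen on a set of $k\ge1$ coordinates. Let $a$ and $c$ be the Euclidean norms of $u$ on and off this set. The largest possible sum of squares is $(1+a)^2+(\sqrt{d-k}+c)^2$, and its maximum over $a^2+c^2\le1$ is $(1+\sqrt{d-k+1})^2$. The choice $k=0$ gives $(1+\sqrt d)^2$ and is dominated by $k=1$.

For the $\ell_2$ norm, the choice $x=u=0$, $g_i=M/\sqrt d$ and the bound $\|r(u)\|_2\le\sqrt d+1$ give
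\[
\frac{d-\sqrt d}{2\alpha}+\alpha\kappa\sqrt d\ \le\ \frac{C^*}{M}\ \le\ \frac{(\sqrt d+1)^2}{2\alpha}+\alpha\kappa\sqrt d .
\]
Hence $\inf_\alpha C^*\sim\sqrt{2\kappa}\,Md^{3/4}$ as $d\to\infty$. By Theorem \ref{main}(iii), every admissible rule with $\epsilon=0$ pays this factor $d^{3/4}$. Gradient descent has a dimension-free bound on the same problem \cite{zinkevich}.

\subsection{Comparison with AMSGrad}
By Theorem \ref{main}, AMSGrad never has a smaller constant than C-Adam. Whether it has a larger one depends on the norm.

\begin{thm}\label{ams}
Let $G$ be the $\ell_p$ ball of radius $M$, let the momentum be constant, and let $\WR_T^{\rm AMS}$ be the worst-case regret of AMSGrad.
\begin{enumerate}[(i)]
\item If $2\le p\le\infty$ and $\Omega$ has interior points, then AMSGrad satisfies
\[
R_T\le\sqrt T\,C(w_T,\beta_1)+\frac{\alpha\kappa\beta_2}{1-\beta_2}\sum_i\sqrt{w_{T,i}}+2bW,
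\]
and $\WR_T^{\rm AMS}/\sqrt T\to C^*$.
\item Let $1\le p<2$, $\Omega=[0,1]^d$ and $\epsilon=0$. Then $C^*=M\big(\frac d{2\alpha}+\alpha\kappa d^{1-1/p}\big)$, whereas for every integer $N>4b$,
\[
\liminf_{T\to\infty}\frac{\WR_T^{\rm AMS}}{\sqrt T}\ge M\Big(\frac d{2\alpha}+\alpha\kappa\,\Gamma_N\Big),\qquad
\Gamma_N=\frac{1-4b/N}{\sqrt{1/d+2N(1-\beta_2)}} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take $\xi_t=\sqrt{v_t}$ in Lemma \ref{reduction}. This is allowed because $v_t\le w_t$, and because convexity of $\|\cdot\|_{p/2}$ gives $\|v_t\|_{p/2}\le M^2$. Equality holds in \eqref{Q}, so the second sum in that lemma splits over coordinates. Each coordinate contributes $\frac{\alpha\kappa}2\sum_t\rho_t(m_t^2-v_t)$, with $\rho_t$ as in \eqref{jensen}. By \eqref{jensen} and the identity $g_t^2-v_t=\frac{\beta_2}\theta(v_t-v_{t-1})$,
\[
\sum_t\rho_t(m_t^2-v_t)\le\frac{\beta_2}\theta\sum_t\rho_t(v_t-v_{t-1})\le\frac{\beta_2}\theta\sum_t\rho_t(w_t-w_{t-1})\le\frac{2\beta_2}\theta\sqrt{w_T}.
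\]
The middle step is summation by parts, using $v_t\le w_t$ and the monotonicity of $\rho_t$. The last step uses $\rho_t\le w_t^{-1/2}$. This proves the upper bound, and Lemma \ref{lower} gives the limit.

(ii) The value of $C^*$ is \eqref{box}. Use the construction of Lemma \ref{lower} with
\[
u=0,\qquad x=y^1=\dots=y^d=(1-\delta,\dots,1-\delta),\qquad g=(\delta,\dots,\delta),
\]
where $\delta>0$ is small. Replace Stage 2 by repetitions of the following period of length $2Nd$. For $i=1,\dots,d$, supply $Me_i$ for $N$ rounds and then $-Me_i$ for $N$ rounds. After the last period, return to rest in $O(1)$ rounds, as at the end of a charge.

The partial sums of the gradients in this stage are bounded, and by \eqref{invert} so are those of $m_t$. Each weight $\alpha_t/\sigma_{t,i}$ is nonincreasing and $o(1)$. Summation by parts again shows that the steps are free and that $x_t=x+o(1)$. This remains true through Stage 3, and \eqref{two sums} applies. Over Stages 2 and 3, each entry of $h_t$ grows from $o(\sqrt T)$ to at least $(1-\eta)M\sqrt{t_2}/\alpha$. So the first term of \eqref{two sums} is at least
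\[
(1-\eta)(1-\delta)^2\,\frac{dM\sqrt T}{2\alpha}-o(\sqrt T).
\]

For the second term, put $q=\beta_2^{2N}$. A given coordinate is active in at most $2N$ of any $2Nd$ consecutive rounds of the periodic part. Hence, throughout that part,
\[
w_{t,i}\le\delta^2+M^2\,\frac{1-q}{1-q^d}\le\delta^2+M^2\Big(\frac1d+2N\theta\Big)=:\gamma^2 .
\]
Here we used $q^d\le1/(1+d(1-q))$ and $1-q\le2N\theta$. In the $j$th round of a block with gradient $\pm Me_i$ we have $\pm m_{t,i}\ge M(1-2\beta_1^j)$. Therefore
\[
\gamma\,Q_{\sigma_t}(m_t)\ge m_{t,i}^2\ge2M|m_{t,i}|-M^2\ge M^2(1-4\beta_1^j).
\]
The mean of the right side over $j=1,\dots,N$ is at least $M^2(1-4b/N)$. So the second term of \eqref{two sums} is at least $\alpha\kappa M^2(1-4b/N)\sqrt T/\gamma-o(\sqrt T)$. Letting $\eta,\delta\to0$ completes the proof.
\end{proof}

For $p=1$, AMSGrad is thus strictly worse than C-Adam for every $\alpha$ as soon as $\Gamma_N>1$. With the usual values $(\beta_1,\beta_2)=(0.9,0.999)$, the choice $N=108$ shows that this happens for all $d\ge5$. In general, $N=\lceil8/(1-\beta_1)\rceil$ gives
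\[
\Gamma_N\ge\frac{\sqrt k}{2\sqrt{19}}\ge\frac{\sqrt k}{9},\qquad k=\min\Big\{d,\frac{1-\beta_1}{1-\beta_2}\Big\}.
\]
If each method uses its own best $\alpha$, the constant of C-Adam is $M\sqrt{2\kappa d}$ and that of AMSGrad is at least $M\sqrt{2\kappa d\,\Gamma_N}$. The ratio is at least $k^{1/4}/3$.

As $\beta_2\to1$ we have $\sup_N\Gamma_N\to\sqrt d$. For $d\ge2$ and $\beta_2$ close enough to $1$, a gap therefore appears for every $p<2$, so the threshold $p=2$ in Theorem \ref{ams} is sharp. The limiting value $\sqrt d$ is also sharp. Indeed, the $\ell_p$ ball lies in the $\ell_2$ ball, for which part (i) gives the constant $M(\frac d{2\alpha}+\alpha\kappa\sqrt d)$.

\section{Conclusion}\label{conclusion}
The regret bound \eqref{old} has been replaced by a bound whose leading constant is exact on every compact convex set, for every absolute gradient norm and for all decay parameters. This constant is the smallest among admissible second-moment rules. On convex bodies, AMSGrad shares it for $\ell_p$-bounded gradients with $p\ge2$, and it can miss it by a power of the dimension when $p<2$.

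The results have three limitations. First, the lower bounds are asymptotic in $T$ with the other parameters fixed. The remainder in \eqref{upper} contains $1/(1-\beta_2)$, so $\beta_2$ may still matter in short runs. Second, for momentum schedules that are not regular, only the upper bound is proved. Third, the comparison with AMSGrad concerns worst cases and does not rank the two methods on an individual data set. The exact constant of AMSGrad for $p<2$ and fixed $\beta_2>0$ is left open.

\end{document}
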